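# The Shortest Sparse Actuator Schedule That Controls Every Invertible Linear System With a Given Full-Row-Rank Input Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a discrete-time linear system with $n$ states, an input matrix of full row rank, and at most $s$ active actuators per step. When the transfer matrix is invertible and known, Kondapi, Sriram, Joseph, and Murthy showed that an actuator schedule of $\lceil n/s\rceil$ steps ensures controllability. We ask how much of this guarantee remains when one schedule must serve every invertible transfer matrix. We prove that the minimum horizon is then exactly
$$\lceil n/s\rceil+\sum_{i\ge1}\max\{n-is,0\},$$
which is $n(n+1)/2$ for $s=1$. This value does not depend on the number of actuators or on their directions. For almost every real spectrum, it is also unchanged if the scheduler is told the eigenvalues. Finally, we study randomized schedules that succeed with high probability for each fixed invertible transfer matrix. With $n$ actuators and $s=o(n)$, their optimal horizon is $(1+o(1))(n/s)\ln n$. With sufficiently many actuators in general position, it falls to $\lceil n/s\rceil$.

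## I. Introduction

When actuators share a communication medium, only a few can be addressed in each time step. The table that assigns actuators to time slots is often fixed when the network is configured. The plant may be identified only later, and its linearization may change with the operating point. The input amplitudes can then be recomputed, but it is useful to have a slot table that never needs revision. We determine how long such a table must be.

Controllability with at most $s$ active inputs per step was characterized in [2]. Scheduling algorithms were developed in [3] under an average sparsity constraint, in [4] under a per-step constraint, and in [5] for single-use actuators; see [6] for a survey. Our starting point is [1, Theorem 1]. It states that if $\operatorname{Rank}B=n$ and $s\ge\max\{1,n-\operatorname{Rank}A\}$, then a schedule of length $\lceil n/s\rceil$ ensures controllability. Counting columns shows that this length is optimal. The remaining room for improvement lies in the hypotheses, and in particular in the scheduler's use of $A$. Unknown system matrices are named as a direction for future work in [1].

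Several earlier results are related to this question. Communication sequences that preserve the reachability of a given plant were studied in [7]. Short periodic sequences that do so outside certain pathological cases were obtained in [8]. Universal space-time sampling sets for convolution operators were characterized in [9], where all the dynamics share the Fourier eigenbasis. The recent work [10] finds the exact minimum duration of a predetermined input experiment that supports stabilization of every controllable plant. It concerns the information in a recorded trajectory, whereas we study the states reachable with prescribed supports.

Our contributions are as follows. Throughout, $B$ has full row rank and $A$ is invertible.

- We construct a schedule that ensures controllability for every such $A$ in $K^*=\lceil n/s\rceil+\sum_{i\ge1}\max\{n-is,0\}$ steps. (See Section III.)
- We prove that every shorter schedule fails for some $A$, whatever the choice of $B$. This is our main result. The failing matrix can be given almost any prescribed real spectrum. We also obtain the exact minimum number of actuator activations. (See Section IV.)
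- We find the sharp asymptotic horizon of randomized schedules when $B$ is square and $s=o(n)$. We also show that redundant actuators shorten randomized schedules, although they cannot shorten deterministic ones. (See Section V.)

To the best of our knowledge, no superlinear lower bound was previously known for this problem, even for $B=I$ and $s=1$.

**Notation:** We write $(a)_+=\max\{a,0\}$. The columns of $B$ indexed by a set $\mathcal S$ form the matrix $B_{\mathcal S}$, and $\mathcal{CS}(\cdot)$ is the column space. "Almost every" refers to Lebesgue measure.

## II. Universal Actuator Scheduling Problem

We study the system
$$\boldsymbol x(k+1)=A\boldsymbol x(k)+B\boldsymbol u(k),$$
where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and $\operatorname{Rank}B=n$. Fix $1\le s\le n$. A *schedule* of length $K$ is a sequence $\mathcal S=(\mathcal S_0,\dots,\mathcal S_{K-1})$ of subsets of $\{1,\dots,m\}$ with $|\mathcal S_k|\le s$. It uses $\sum_k|\mathcal S_k|$ *activations*. Inputs with these supports can realize every state transfer in $K$ steps exactly when
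$$R_{\mathcal S}(A)=\begin{bmatrix}A^{K-1}B_{\mathcal S_0}&A^{K-2}B_{\mathcal S_1}&\cdots&B_{\mathcal S_{K-1}}\end{bmatrix}$$
has rank $n$. In that case we say that $\mathcal S$ *controls* $A$.

**Definition 1.** A schedule is *universal* for $B$ if it controls every invertible $A\in\mathbb R^{n\times n}$.

Only the supports are required to be independent of $A$. The amplitudes may depend on it.

Invertibility is needed when $s<n$. Given any schedule, let $A$ have rank $n-1$, with column space containing $\mathcal{CS}(B_{\mathcal S_{K-1}})$. This matrix satisfies the hypotheses of [1, Theorem 1], but the schedule does not control it.

For a small example, take $n=2$, $s=1$, and $B=I$. The schedule $(\{1\},\{1\})$ fails for $A=I$. The schedule $(\{1\},\{2\})$ fails when $A$ exchanges the two coordinates. The schedule $(\{1\},\{1\},\{2\})$ is universal.

Our results are expressed through
$$\psi(d)=d+s\sum_{i\ge1}(d-is)_+,\qquad K^*=\left\lceil\frac{\psi(n)}s\right\rceil=\left\lceil\frac ns\right\rceil+\sum_{i\ge1}(n-is)_+. \tag{1}$$
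If $s$ divides $n$, then $K^*=n(n-s+2)/(2s)$.

## III. Scheduling Algorithm for an Unknown Transfer Matrix

A familiar way to obtain sparse controllability is to hold each group of $s$ actuators until its Krylov subspace stops growing; compare the horizon bound in [2]. Holding every group for $n$ steps is always enough. Later groups need less time, because earlier groups have already covered part of the state space.

> **Algorithm 1: Universal actuator schedule**
>
> **Input:** $B$ and $s$.
>
> 1. Select $n$ linearly independent columns of $B$.
> 2. Split their indices into groups $\mathcal P_1,\dots,\mathcal P_q$, where $q=\lceil n/s\rceil$ and $|\mathcal P_i|=s$ for $i<q$.
> 3. For $i=1,\dots,q$, activate $\mathcal P_i$ for $t_i=1+(n-is)_+$ consecutive steps.

**Theorem 1.** If $\operatorname{Rank}B=n$, Algorithm 1 returns a universal schedule with $K^*$ steps and $\psi(n)$ activations.

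*Proof.* See Appendix A.

Algorithm 1 discards $m-n$ actuators and never interleaves its groups. The next section shows that neither choice loses a single step.

## IV. Lower Bound on the Control Horizon

We prove the lower bound for a more powerful scheduler, which may choose any input subspace of dimension at most $s$ at each step. This covers all input matrices at once. The index $k$ now counts backward from the final step.

**Theorem 2.** Let $V_0,\dots,V_{K-1}\subseteq\mathbb R^n$ be subspaces such that
$$\dim V_k\le s\ \text{ for all }k,\qquad \sum_k\dim V_k<\psi(n).$$
For almost every $(\lambda_1,\dots,\lambda_n)\in\mathbb R^n$, there is an invertible real matrix $A$ with these eigenvalues such that
$$V_0+AV_1+\dots+A^{K-1}V_{K-1}\ne\mathbb R^n.$$

The main step treats the case in which the inputs are not concentrated in any subspace.

**Proposition 1.** Let $d\ge1$, and let $V_0,\dots,V_{K-1}\subseteq\mathbb R^d$ be subspaces of dimension at most $s$. Suppose that every nonzero subspace $U\subseteq\mathbb R^d$ satisfies
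$$\sum_k\dim(V_k\cap U)<\psi(d)-\psi(d-\dim U). \tag{2}$$
For almost every $\lambda\in\mathbb R^d$, there is an invertible $M\in\mathbb R^{d\times d}$ whose rows $m_1,\dots,m_d$ satisfy
$$\sum_{i=1}^d\lambda_i^k\,m_iv=0\qquad\text{for all }k\text{ and all }v\in V_k. \tag{3}$$

*Proof.* See Appendix C, which uses the lemmas of Appendix B.

The equations (3) are linear in $M$, so counting them gives a nonzero solution. The difficulty is to find an invertible one, since the rows of $M$ will become left eigenvectors of $A$. We show that if all solutions were singular, their kernel vectors would force a violation of (2).

*Proof of Theorem 2.* Among the proper subspaces $U_0\subsetneq\mathbb R^n$ with
$$\sum_k\dim\big((V_k+U_0)/U_0\big)<\psi(n-\dim U_0),$$
choose one of largest dimension. The zero subspace qualifies, so such a choice exists. Put $d=n-\dim U_0$, and let $\Pi:\mathbb R^n\to\mathbb R^d$ be a linear surjection with kernel $U_0$.

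By maximality and $\psi(0)=0$, every nonzero $U\subseteq\mathbb R^d$ satisfies
$$\sum_k\dim\Pi V_k-\sum_k\dim(\Pi V_k\cap U)\ge\psi(d-\dim U).$$
The first sum is less than $\psi(d)$. Hence the subspaces $\Pi V_k$ satisfy (2).

Apply Proposition 1 to these subspaces and to $\lambda_1,\dots,\lambda_d$. The $d$ rows of $M\Pi$ are independent, so they can be completed to an invertible matrix $Q$. Let $A=Q^{-1}\operatorname{diag}(\lambda_1,\dots,\lambda_n)Q$, which is invertible for almost every $\lambda$. Let $y^{\mathsf T}\ne0$ be the sum of the first $d$ rows of $Q$. Then, for every $v\in V_k$,
$$y^{\mathsf T}A^kv=\sum_{i=1}^d\lambda_i^km_i\Pi v=0.\qquad\blacksquare$$

**Corollary 1.** Let $B\in\mathbb R^{n\times m}$ have rank $n$. The minimum length of a universal schedule is $K^*$, and the minimum number of activations is $\psi(n)$. For almost every $\lambda\in\mathbb R^n$, both minima are unchanged if the schedule need only control the real matrices with spectrum $\lambda$.

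*Proof.* Apply Theorem 2 with $V_k=\mathcal{CS}(B_{\mathcal S_{K-1-k}})$. Every schedule with fewer than $\psi(n)$ activations fails, and this includes every schedule shorter than $K^*$. There are countably many schedules, so one null set of spectra covers all the exceptions. Theorem 1 gives the matching upper bounds. ∎

For example, the lower bound persists if $A$ is known to be stable, with distinct real eigenvalues in $(0.99,1)$.

Transposition gives the corresponding statement for the sensor schedules that are used in [1] to recover an unknown initial state.

**Corollary 2.** Let $C\in\mathbb R^{p\times n}$ have rank $n$, and suppose that at most $s$ entries of $CA^k\boldsymbol x(0)$ are read at time $k$. The shortest fixed sensor schedule whose observability matrix has rank $n$ for every invertible $A$ has length $K^*$.

*Remark:* These are worst-case bounds. If a schedule controls one matrix, then it controls almost every matrix. However, removing the exceptional set does not give a uniform energy bound. The average control energy $\operatorname{Tr}\{(R_{\mathcal S}R_{\mathcal S}^{\mathsf T})^{-1}\}$ tends to infinity along any sequence of controlled matrices that converges to a failing one.

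## V. Randomized Schedules

A weaker requirement is that a random schedule, whose distribution does not depend on $A$, should control each fixed invertible $A$ with high probability. The answer now depends on the number of actuators.

**Theorem 3.** Let $\operatorname{Rank}B=n$.

**(a)** Fix $n$ independent columns of $B$, and let the $\mathcal S_k$ be independent uniform $s$-subsets of their indices. For every invertible $A$, the failure probability after $K$ steps is at most $n(1-s/n)^K$.

**(b)** Let $m=n$ and $s=o(n)$, and fix $\epsilon\in(0,1)$. For all sufficiently large $n$ and every distribution on schedules of length $K\le(1-\epsilon)(n/s)\ln n$, some invertible $A$ is controlled with probability at most $\exp(-n^{\epsilon/4}/2)$. If $B=I$, this $A$ can be a permutation matrix.

**(c)** Suppose that every $n$ columns of $B$ are independent, and let the $\mathcal S_k$ be independent uniform $s$-subsets of $\{1,\dots,m\}$. For every invertible $A$, the failure probability after $\lceil n/s\rceil$ steps is at most $n(n-1)/m$.

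*Proof.* See Appendix D.

Parts (a) and (b) locate the threshold at $(1+o(1))(n/s)\ln n$ for square $B$ and $s=o(n)$. By part (c), $m\ge n^2/\delta$ actuators in general position recover the horizon of [1] with probability at least $1-\delta$. By Corollary 1, success with probability one for every invertible $A$ still requires $K^*$ steps, however large $m$ is.

## VI. Numerical Illustration

The table evaluates the formulas above for $n=100$. The randomized row is the sufficient horizon from Theorem 3(a) for failure probability $0.01$.

| Scheduler | $s=1$ | $s=2$ | $s=5$ | $s=10$ | $s=50$ |
|---|---|---|---|---|---|
| Known $A$ (exact, [1]) | 100 | 50 | 20 | 10 | 2 |
| Randomized (upper bound) | 917 | 456 | 180 | 88 | 14 |
| Universal (exact) | 5050 | 2500 | 970 | 460 | 52 |

Even when $s=n/2$, universality raises the horizon from $2$ to $n/2+2$.

## VII. Conclusion

For an input matrix of full row rank, we determined the exact length of the shortest sparse schedule that controls every invertible transfer matrix. When $s$ divides $n$, it exceeds the horizon of [1] by the factor $(n-s+2)/2$. Additional actuators do not reduce this factor, and neither does knowledge of a generic real spectrum. Our deterministic lower bound uses unrestricted eigenvectors. The optimal horizons for symmetric dynamics, for dynamics with a known graph, and for input matrices of lower rank are not settled here.

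## Appendix A: Proof of Theorem 1

The numbers of steps and activations follow from (1). Fix an invertible $A$. Let $U_i$ be the smallest $A$-invariant subspace containing the columns indexed by $\mathcal P_1,\dots,\mathcal P_i$, with $U_0=\{0\}$. Then $AU_i=U_i$ and $U_q=\mathbb R^n$.

For fixed $i$, consider the increasing subspaces
$$X_j=U_{i-1}+\sum_{a=0}^{j-1}A^a\,\mathcal{CS}(B_{\mathcal P_i})\subseteq U_i,\qquad j\ge1.$$
If $X_{j+1}=X_j$, then $X_j$ is invariant and equals $U_i$. Since $\dim X_1\ge\min\{is,n\}$, the dimension can increase at most $(n-is)_+$ times. Hence $X_{t_i}=U_i$.

Suppose that $\mathcal{CS}(R_{\mathcal S}(A))$ contains $U_{i-1}$. Let $c$ be the number of steps after group $i$ is last used. The columns contributed by group $i$, together with $U_{i-1}=A^cU_{i-1}$, span $A^cX_{t_i}=U_i$. Induction on $i$ completes the proof. ∎

## Appendix B: Interpolation Lemmas

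### 1) Generic points

Let $F\subset\mathbb C$ be a countable field. A tuple is *generic over $F$* if its entries are algebraically independent over $F$. We write $\operatorname{td}(x/F)$ for the transcendence degree of $F(x)$ over $F$. A complex subspace is *defined over $F$* if it has a basis with entries in $F$. Equivalently, its unique reduced row echelon basis has entries in $F$.

We use four standard facts.

**(F1)** Any finite generic tuple can be mapped to any other of the same length by an automorphism of $\mathbb C$ fixing $F$. The phrase "by symmetry" refers to this fact.

**(F2)** Let $\lambda$ be generic over $F$, with subtuples $\lambda_I$ and $\lambda_J$. A subspace defined over both $F(\lambda_I)$ and $F(\lambda_J)$ is defined over $F(\lambda_{I\cap J})$. This follows by considering its echelon basis.

**(F3)** If a vector $\beta$ has an entry equal to $1$ and lies in a subspace $E$ defined over $F$, then $\dim E\ge1+\operatorname{td}(\beta/F)$.

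**(F4)** Let $U$ be the smallest subspace defined over $F$ that contains $\beta$, and let $\lambda$ be generic over $F(\beta)$. Every subspace defined over $F(\lambda)$ that contains $\beta$ also contains $U$. To see this, clear denominators in its defining equations and compare coefficients of monomials in $\lambda$.

### 2) The profile of a graded space

A *graded space* is a finite-dimensional space of vector Laurent polynomials of the form $G=\bigoplus_{k\in\mathbb Z}V_kz^k$, where the $V_k\subseteq\mathbb C^d$ are defined over $F$. It is invariant under $g(z)\mapsto g(2z)$. For a subspace $U$, write $G_U=\bigoplus_k(V_k\cap U)z^k$.

For $\lambda_1,\lambda_2,\dots$ generic over $F$, define
$$G(i)=\{g\in G:g(\lambda_1)=\dots=g(\lambda_i)=0\},\qquad E_i=\{g(\lambda_i):g\in G(i-1)\}.$$
The *profile* of $G$ is the sequence
$$r_i=\dim E_i=\dim G(i-1)-\dim G(i).$$
By symmetry, it does not depend on the generic sequence chosen. It is nonincreasing, because $E_{i+1}$ lies in the $r_i$-dimensional space of values of $G(i-1)$ at $\lambda_{i+1}$. Also, $\sum_ir_i=\dim G$.

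We write $\operatorname{ev}_l(g)=(g(\lambda_1),\dots,g(\lambda_l))$. Thus $\dim\operatorname{ev}_l(G)=r_1+\dots+r_l$.

The first lemma shows that a repeated value in the profile comes from a fixed subspace. It is modeled on the Grauert–Mülich theorem [11], in which a gap in a generic splitting type forces a subsheaf. We give a direct proof.

**Lemma 1.**

**(a)** Suppose that $U=E_i$ is defined over $F$. Then every element of $G$ that vanishes at $i-1$ of the points $\lambda_j$ belongs to $G_U$. The profile of $G_U$ is $(\min\{r_j,\dim U\})_{j\ge1}$.

**(b)** If $r_i=r_{i+1}$, then $E_{i+1}$ is defined over $F$.

*Proof.* (a) The space $G(i-1)$ has a basis over $F(\lambda_1,\dots,\lambda_{i-1})$, and $\lambda_i$ is transcendental over this field. The basis elements take values in $U$ at $\lambda_i$, so all their coefficients lie in $U$. Thus $G(i-1)\subseteq G_U$, and symmetry gives the same conclusion for any $i-1$ of the points.

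The profiles of $G_U$ and $G$ therefore agree from index $i$ onward. Each earlier term of the profile of $G_U$ is at least $r_i$ and at most $\dim U=r_i$.

(b) Fix $b\le i$, and drop the condition $g(\lambda_b)=0$ from the definition of $E_{i+1}$. The resulting space contains $E_{i+1}$ and has dimension $r_i=r_{i+1}$, so it equals $E_{i+1}$. Hence $E_{i+1}$ is defined over $F(\lambda_j:j\le i+1,\ j\ne b)$. This holds for every $b\le i$, so by (F2) it is defined over $F(\lambda_{i+1})$.

Doubling all the points leaves $E_{i+1}$ unchanged. Each entry $f(\lambda_{i+1})$ of its echelon basis therefore satisfies $f(2z)=f(z)$. A rational function with this property is constant. ∎

### 3) Profiles excluded by (2)

Write $\Delta(p)=\psi(d)-\psi(d-p)$. From (1), $\psi(a+1)-\psi(a)=1+s\lfloor a/s\rfloor$. It follows that
$$\psi(a+b)-\psi(a)\le b(a+1)\qquad(a\ge0,\ 1\le b\le s). \tag{4}$$
Indeed, write $a=qs+r$ with $0\le r<s$. The left side equals $b(qs+1)+s(r+b-s)_+$, and $s(r+b-s)\le br$ because $(s-r)(s-b)\ge0$. Taking $b=1$ gives
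$$\Delta(j)-\Delta(j-1)\le d+1-j. \tag{5}$$

**Lemma 2.** Suppose that $\dim G_U<\Delta(\dim U)$ for every nonzero $U$ defined over $F$. Then no positive integers $p,w,l$ satisfy
$$p\le d,\qquad w\le l\le d,\qquad w+l\ge2d+1-p,\qquad r_w\ge p,\qquad r_l\ge p-s. \tag{6}$$
In particular,
$$r_l\le2(d-l)\qquad(1\le l\le d). \tag{7}$$

*Proof.* Suppose that (6) holds. Let $c_j=|\{i:r_i\ge j\}|$, $b=\min\{p,s\}$, and $a=p-b$. Then $c_j\ge l$ for $j\le a$, and $c_j\ge w$ for $j\le p$. We claim that
$$c_1+\dots+c_p\ge al+bw\ge\Delta(p). \tag{8}$$

If $a\le b$, use $w\ge(d+1-p)+(d-l)$ to obtain
$$al+bw\ge ad+b(d+1-p).$$
By (5), $ad\ge\psi(d)-\psi(d-a)$. By (4), $b(d+1-p)\ge\psi(d-a)-\psi(d-p)$. Adding these bounds proves (8).

If $a\ge b$, then $l\ge w$ and (5) give
$$al+bw\ge\frac{p(l+w)}2\ge\sum_{j=1}^p(d+1-j)\ge\Delta(p).$$

Now let $\rho\ge p$ be the first index for which $\rho=d$ or $c_\rho-c_{\rho+1}\ge2$. Since $c_p\ge w\ge d+1-p$, we have $c_j\ge d+1-j$ for $p\le j\le\rho$. Combining this with (5) and (8),
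$$\sum_i\min\{r_i,\rho\}=c_1+\dots+c_\rho\ge\Delta(\rho).$$
If $\rho=d$, the left side is $\dim G$. Otherwise, the profile takes the value $\rho$ twice, and Lemma 1 shows that the left side is $\dim G_U$ for a $\rho$-dimensional $U$ defined over $F$. Both cases contradict the hypothesis.

Finally, if (7) failed, then (6) would hold with $p=r_l$ and $w=l$. ∎

### 4) Interpolation in a single direction

For a nonzero $\beta\in\mathbb C^d$, define
$$W_l=\{\alpha\in\mathbb C^l:(\alpha_1\beta,\dots,\alpha_l\beta)\in\operatorname{ev}_l(G)\},\qquad w_l=\dim W_l.$$
Suppose that $\lambda_1,\dots,\lambda_l$ are generic over $F(\beta)$. The projection of $W_l$ onto some $w_l$ coordinates is bijective. By symmetry,
$$\text{the projection of }W_l\text{ onto any }w_l\text{ coordinates is bijective.} \tag{9}$$
In particular, $w_{l-1}\ge w_l$ whenever $w_l<l$.

**Lemma 3.** Let $\lambda_1,\dots,\lambda_l$ be generic over $F'=F(\beta)$. Suppose that $w_{l-1}=w_l=w$, where $1\le w\le l-2$. Then there is a set $T$ of $w$ integers such that $(\lambda_1^k,\dots,\lambda_l^k)\in W_l$ for every $k\in T$.

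*Proof.* We first show that $W_l$ consists of the values of a fixed space of rational functions.

Deleting coordinate $j$ maps $W_l$ injectively into the corresponding space for the other $l-1$ points. The dimensions agree, so the map is onto. Hence every coordinate projection of $W_l$ that omits $j$ is defined over $F'(\lambda_i:i\le l,\ i\ne j)$. By (F2), the projection onto a set $J$ of $w+1$ coordinates is defined over $F'(\lambda_J)$.

By (9) and symmetry, there are therefore unique rational functions $f_1,\dots,f_w$ over $F'$ such that
$$\alpha_j=\sum_{a=1}^w\alpha_{i_a}f_a(\lambda_j;\lambda_I) \tag{10}$$
for all $\alpha\in W_l$, all tuples $I=(i_1,\dots,i_w)$ of distinct indices, and all $j\notin I$. Put
$$h_{\alpha,I}(z)=\sum_a\alpha_{i_a}f_a(z;\lambda_I),\qquad P(\lambda_I)=\operatorname{span}_{\mathbb C}\{f_a(z;\lambda_I):1\le a\le w\}.$$

Let $I,I'$ be two such tuples drawn from $\{1,\dots,w+1\}$. The space $W_l$ has a basis whose first $w+1$ coordinates lie in $F'(\lambda_1,\dots,\lambda_{w+1})$. For $\alpha$ in this basis, $h_{\alpha,I}$ and $h_{\alpha,I'}$ have coefficients in that field. They agree at the transcendental point $\lambda_{w+2}$, so they are equal.

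By linearity, for every $\alpha\in W_l$ these functions have a common value $h_\alpha\in\mathbb C(z)$. Each $j\le l$ is omitted by one of the tuples, so $h_\alpha(\lambda_j)=\alpha_j$ for all $j$. Consequently, $W_l$ is the space of evaluations of the $w$-dimensional space
$$P=P(\lambda_1,\dots,\lambda_w)=P(\lambda_2,\dots,\lambda_{w+1}).$$

By (F1), the last equality holds for every generic $(w+1)$-tuple. Choose a $w$-tuple $\nu$ generic over $F'(\lambda_1,\dots,\lambda_w)$. Shifting in its entries one at a time gives
$$P(\lambda_1,\dots,\lambda_w)=P(\nu)=P(2\lambda_1,\dots,2\lambda_w).$$
Doubling all the points leaves $W_l$ unchanged, so uniqueness in (10) gives $f_a(2z;2\lambda_I)=f_a(z;\lambda_I)$. Thus $P$ is invariant under $h(z)\mapsto h(2z)$.

The poles in $\mathbb C$ of the elements of $P$ form a finite set that is closed under halving. This set lies in $\{0\}$, so $P$ consists of Laurent polynomials. Dilation has the distinct eigenvalues $2^k$ on the monomials $z^k$. Hence $P$ is spanned by $w$ monomials. ∎

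## Appendix C: Proof of Proposition 1

Let $F\subset\mathbb R$ be the field generated by the entries of bases of the $V_k$. Complexify these subspaces and put $G=\bigoplus_kV_kz^k$. By (2), Lemma 2 applies to $G$.

Almost every $\lambda\in\mathbb R^d$ is generic over $F$. Fix such a $\lambda$, and let $\mathcal L$ be the space of complex solutions of (3). It is the annihilator of $\operatorname{ev}_d(G)$ and is defined over $F(\lambda)\subset\mathbb R$. If the determinant is not identically zero on $\mathcal L$, then it is nonzero at a real point of $\mathcal L$, and we are done.

Suppose, then, that every matrix in $\mathcal L$ is singular. We will find integers that satisfy (6).

**Step 1: Choosing a kernel vector.** Take a basis of $\mathcal L$ over $F(\lambda)$, and let $M$ be a combination of it whose coefficients are generic over $F(\lambda)$. Choose $\beta\in\ker M$ with one entry equal to $1$. Put
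$$e=\operatorname{td}(\beta/F(\lambda)),\qquad t=\dim W_d.$$
The annihilator of $\{M'\beta:M'\in\mathcal L\}$ is $W_d$. Hence $\{M'\in\mathcal L:M'\beta=0\}$ has dimension $\dim\mathcal L-(d-t)$. This space contains $M$ and is defined over $F(\lambda,\beta)$. Therefore,
$$\dim\mathcal L=\operatorname{td}(M/F(\lambda))\le e+\dim\mathcal L-(d-t),$$
that is,
$$e+t\ge d. \tag{11}$$

The vector $\beta$ may depend algebraically on $\lambda$. Let $N=\operatorname{td}(\lambda/F(\beta))$, and reorder the points so that $\lambda_1,\dots,\lambda_N$ are generic over $F(\beta)$. By additivity of transcendence degree,
$$p:=1+\operatorname{td}(\beta/F)=1+d+e-N. \tag{12}$$
Let $U$ be the smallest subspace defined over $F$ that contains $\beta$. By (F3), $p\le\dim U\le d$. In particular, $N\ge1$.

**Step 2: Removing the points that depend on $\beta$.** We claim that the projection of $W_d$ onto its first $N$ coordinates is injective.

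Otherwise, its kernel has dimension $\kappa\ge\max\{1,t-N\}$. The kernel then contains a nonzero vector with at least $N+\kappa-1\ge t-1$ zero entries. Reorder $\lambda_{N+1},\dots,\lambda_d$ so that these zeros occupy exactly the positions $1,\dots,l-1$. Then $\max\{t,N+1\}\le l\le d$ and $\beta\in E_l$.

The field $F(\beta,\lambda_1,\dots,\lambda_l)$ has transcendence degree $d+e$ over $F$, while $E_l$ is defined over $F(\lambda_1,\dots,\lambda_l)$. By (F3), (11), and $l\ge t$,
$$r_l\ge1+d+e-l\ge1+2(d-l).$$
This contradicts (7) and proves the claim.

Thus $w_N\ge t$. By (11) and (12), $N+w_N\ge2d+1-p$.

**Step 3: Choosing $l$ and $w$.** From now on, let $l\le N$ be the smallest positive integer with
$$l+w_l\ge2d+1-p, \tag{13}$$
and put $w=w_l$. Since $p\le d$,
$$1\le d+1-l\le w\le l\le d. \tag{14}$$
By (9), $W_w=\mathbb C^w$, so $\beta\in E_w$. By (F4),
$$U\subseteq E_w,\qquad r_w\ge p. \tag{15}$$
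All the conditions in (6) now hold, except possibly $r_l\ge p-s$. We prove this last inequality in three cases.

**Case 1: $w=l$.** The inequality follows from (15).

**Case 2: $w=l-1$.** By (13), (7), and (15),
$$p\ge2(d-w)\ge r_w\ge\dim U\ge p.$$
Hence $E_w=U$ and $\dim U=p$. By Lemma 1(a), the profile of $G_U$ begins with $w$ terms equal to $p$, followed by $r_l$.

Let $\mathcal L'$ be the space of linear maps $M':U\to\mathbb C^l$ whose rows satisfy $\sum_im_i'g(\lambda_i)=0$ for all $g\in G_U$. Then
$$\dim\mathcal L'=lp-(wp+r_l)=p-r_l.$$
Suppose, for a contradiction, that $\dim\mathcal L'>s$.

The hyperplane $W_l\subset\mathbb C^l$ is spanned by vectors with at least $l-2=w-1$ zero entries. By Lemma 1(a), the elements of $G$ that realize these vectors belong to $G_U$. Therefore, $M'\beta$ lies in the one-dimensional annihilator of $W_l$ for every $M'\in\mathcal L'$. Equivalently,
$$M_1v\wedge M_2v=0\qquad(M_1,M_2\in\mathcal L') \tag{16}$$
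holds at $v=\beta$.

The space $\mathcal L'$ is defined over $F(\lambda_1,\dots,\lambda_l)$. Over this field, $\beta$ has transcendence degree $p-1$. It is thus a generic point of the affine hyperplane of $U$ on which its normalized entry equals $1$. Applying this to a basis of $\mathcal L'$ and using homogeneity, we see that (16) holds for every $v\in U$.

No $M_1\in\mathcal L'$ can have two independent rows $a,a'$. If it did, the corresponding rows $b,b'$ of any $M_2\in\mathcal L'$ would satisfy the polynomial identity $ab'=a'b$. This forces $b=ca$ for a constant $c$, and then (16) gives $M_2=cM_1$. That is impossible because $\dim\mathcal L'\ge2$.

Thus every nonzero element of $\mathcal L'$ has rank one. By (16), they all have the same image, spanned by some $\theta\ne0$. We can write
$$\mathcal L'=\{\theta\varphi:\varphi\in D\},$$
where $D$ is a space of linear functionals on $U$ with $\dim D>s$.

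Let $Z=\{k:\sum_i\theta_i\lambda_i^k=0\}$. A generalized Vandermonde determinant is nonzero at a generic tuple, so $|Z|\le l-1=w$. Every $\varphi\in D$ vanishes on $V_k\cap U$ for $k\notin Z$. If $Z$ is nonempty, then $\dim D>s\ge\dim V_k$ allows us to choose a nonzero $\varphi\in D$ that also vanishes on $V_k\cap U$ for one $k\in Z$. If $Z$ is empty, take any nonzero $\varphi\in D$.

In either case, the scalar polynomials $\{\varphi g:g\in G_U\}$ form a space of dimension at most $w-1$. But $\operatorname{ev}_w(G_U)=U^w$, so this space has dimension at least $w$. The contradiction proves that $p-r_l\le s$.

**Case 3: $w\le l-2$.** By (9), $w_{l-1}\ge w$. By the minimality of $l$, $w_{l-1}\le w$. Lemma 3 therefore gives a set $T$ of $w$ integers such that $\operatorname{ev}_l(\beta z^k)\in\operatorname{ev}_l(G)$ for all $k\in T$. By (F4), the same holds with $\beta$ replaced by any vector in $U$.

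Consequently, the graded space
$$H=G+\sum_{k\in T}Uz^k$$
satisfies $\operatorname{ev}_l(H)=\operatorname{ev}_l(G)$. It follows that $H=G+H(l)$, and that the profile $(r_j')$ of $H$ has $r_l'=r_l$.

Let $i\ge l$ be the first index with $r_i'=r_{i+1}'$. Call this common value $\rho$, and put $\delta=r_l-\rho\ge0$. By Lemma 1, there is a $\rho$-dimensional subspace $U'$ such that $H_{U'}$ has profile $(\min\{r_j',\rho\})_j$. The sequence $r'$ decreases strictly from index $l$ to index $i$, so
$$\dim H(l)-\dim H_{U'}(l)=\sum_{j>l}(r_j'-\rho)_+\le\frac{\delta(\delta-1)}2. \tag{17}$$

The natural map $H(l)\to H/(G+H_{U'})$ is onto, and its kernel contains $H_{U'}(l)$. For each $k\in T$, the degree-$k$ part of the target has dimension at least $p-s-\rho$. Hence (17) gives
$$w(p-s-\rho)\le\frac{\delta(\delta-1)}2.$$
By (7) and (14), $\delta\le r_l\le2(d-l)<2w$. The right side is therefore at most $w\delta$. This yields $p-s\le\rho+\delta=r_l$.

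In all three cases (6) holds, contradicting Lemma 2. Hence $\mathcal L$ contains an invertible matrix. ∎

## Appendix D: Proof of Theorem 3

Parts (a) and (b) adapt the coupon collector argument, and part (b) uses Yao's averaging principle [12]. The reachable subspaces satisfy $X_0=\{0\}$ and
$$X_{k+1}=AX_k+\mathcal{CS}(B_{\mathcal S_k}).$$

**(a)** Let $c_k$ be the codimension of $X_k$, which is also that of $AX_k$. Conditional on the past, some $c_k$ of the $n$ fixed columns are independent modulo $AX_k$. Each is selected with probability $s/n$. Hence $\mathbb E[c_{k+1}]\le(1-s/n)\mathbb E[c_k]$, and
$$\Pr(c_K\ge1)\le n(1-s/n)^K.$$

**(b)** A change of state coordinates reduces the claim to $B=I$. Put $h=\lceil(\ln n)^2\rceil$ and $J=\lfloor n^{1-\epsilon/2}\rfloor$, so that $hJ=o(n)$. Draw indices $j_{q,a}$, for $1\le q\le J$ and $0\le a<h$, uniformly without replacement from $\{1,\dots,n\}$. Let $A$ be the permutation matrix that sends coordinate $j_{q,a}$ to coordinate $j_{q,(a-1)\bmod h}$ and fixes all other coordinates.

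Fix a schedule, and let $Z_a$ be the union of the sets $\mathcal S_{K-1-k}$ over $k\equiv a\pmod h$. Then
$$|Z_a|\le s+\frac n{\ln n}=o(n),\qquad\sum_a|Z_a|\le(1-\epsilon)n\ln n.$$
If $j_{q,a}\notin Z_a$ for every $a$, then row $j_{q,0}$ of $R_{\mathcal S}(A)$ is zero. Conditional on the earlier cycles, this event has probability at least
$$\prod_a\left(1-\frac{|Z_a|}{n-hJ}\right)\ge\exp\big(-(1+o(1))(1-\epsilon)\ln n\big)\ge n^{-1+3\epsilon/4}$$
for large $n$, uniformly over schedules.

The schedule therefore controls $A$ with probability at most
$$(1-n^{-1+3\epsilon/4})^J\le\exp(-n^{\epsilon/4}/2).$$
Averaging over the given distribution on schedules shows that some fixed $A$ satisfies the same bound.

**(c)** Reveal the selected columns one at a time. A proper subspace contains at most $n-1$ columns of $B$. Suppose that $j$ columns have been revealed in the current step, and that together with $AX_k$ they span a proper subspace. The next column fails to increase its dimension with probability at most
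$$\frac{n-1-j}{m-j}\le\frac{n-1}m.$$
Multiplication by $A$ preserves dimension. A union bound over the first $n$ selections completes the proof. ∎
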